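# The sample range is a rate-optimal support for multiple extended-beta kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple extended-beta kernel (MEBK) estimator depends on a box as well as on a bandwidth vector. The theory treats this box as known, but in practice it is read off the data. We ask what this costs, and whether another box would do better. For every compactly supported density in $L^p$, $p>2$, the smallest box containing the sample is as good as the best box containing the support, up to a constant factor and a term of order $1/n$ in mean integrated squared error. The same comparison holds against Gaussian and gamma kernel estimators. Neither smoothness nor a convergence rate for the sample extremes is assumed. The result fails for $p=2$. The sample box can beat the true box by a power of $n$, whereas widening it by one bandwidth can lose a power of $n$. The main tool is a strong converse inequality for products of beta operators.

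## 1. Introduction and motivation

The beta and gamma kernels of Chen (1999, 2000) avoid edge effects by building the support into the kernel; see Bouezmarni and Rombouts (2010) for product versions. Libengué Dobélé-Kpoka and Kokonendji (2017) placed the beta kernel on an arbitrary interval. Somé, Kokonendji and Libengué Dobélé-Kpoka (2025) then proposed products of these extended-beta kernels as a general-purpose smoother. Their asymptotic results concern a given box. For practical use they suggest the sample extremes, widened by the bandwidths, and their examples show that this choice changes the estimate appreciably.

The box is thus a tuning parameter with $2d$ components. Gamma and Gaussian kernels appear when its faces move to infinity. This suggests the following question: *how does the smallest box containing the sample compare with the best enclosing box, chosen with full knowledge of the density?*

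The closest work concerns boundary corrections at an unknown endpoint. Hall and Park (2002) replace the endpoint by a sample extreme. Moriyama (2017) estimates a box and a density jointly, and derives pointwise expansions for smooth densities when the extremes converge faster than $n^{-1/2}$. The minimax theory of Bertin and Klutchnikoff (2011) takes the support as known. Ouimet (2026) studies gamma kernels that ignore a finite endpoint at which the density vanishes smoothly. We know of no comparison between estimated and known supports that holds density by density without such conditions. The difficulty is that the extremes may converge arbitrarily slowly, so the two kernels need not be close near the edges, while the bias need not have an expansion.

Our answer rests on the fact that shrinking the box increases the integrated squared bias by at most a factor depending on $d$. We deduce this from a strong converse inequality of type A, in the sense of Ditzian and Ivanov (1993), for products of the beta operators of Lupaş (1972). Such inequalities are known for Bernstein polynomials (Totik, 1994) and Bernstein–Durrmeyer operators (Chen, Ditzian and Ivanov, 1993). Here it comes from an energy estimate that allows unrelated bandwidths in different coordinates.

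Section 2 fixes the notation, and Section 3 gives the analytic results. Section 4 answers the question. Section 5 describes three edge phenomena that delimit the answer. Section 6 concludes, and all proofs are in Section 7.

## 2. Multiple extended-beta kernel estimators on a box

Let $I=[a,b]$ have length $\ell$. For $x\in I$, the extended-beta kernel $EB_{x,h,a,b}$ is the density of $a+\ell Z$, where
$$Z\sim\mathrm{Beta}\Big(1+\frac{x-a}{\ell h},\,1+\frac{b-x}{\ell h}\Big).$$
It is set to zero for $x\notin I$. We write
$$w_I(x)=(x-a)(b-x),\qquad \rho_I(x)=w_I(x)+h\ell^2,$$
and drop the subscript when $I=[0,1]$.

Let $\mathbf X_1,\dots,\mathbf X_n$ be iid with density $f$ on $\mathbb R^d$. Throughout, $\boldsymbol h\in(0,1/2]^d$ is nonrandom and $H=\prod_jh_j$. For a box $I=\prod_jI_j$, with sides $I_j=[a_j,b_j]$ of lengths $\ell_j$, the MEBK estimator and its risk are
$$\widehat f_{I,\boldsymbol h}(\boldsymbol x)=\frac1n\sum_{i=1}^n\prod_{j=1}^dEB_{x_j,h_j,a_j,b_j}(X_{ij}),\qquad R_n(I,\boldsymbol h)=\mathbb E\int_{\mathbb R^d}(\widehat f_{I,\boldsymbol h}-f)^2 .$$
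The box may be random. Our main example is the *sample box*
$$\widehat{\mathbb T}=\prod_{j=1}^d\big[\min_iX_{ij},\ \max_iX_{ij}\big].$$

We write $\|\cdot\|$ for $L^2$ norms, $\|\cdot\|_I$ for the norm of $L^2(I)$, and $\|\cdot\|_p$ for $L^p$ norms. Suppressing $\boldsymbol h$, put
$$K_Ig(\boldsymbol x)=\int_Ig(\boldsymbol u)\prod_jEB_{x_j,h_j,a_j,b_j}(u_j)\,d\boldsymbol u,\qquad v_I(\boldsymbol u)=\int_I\prod_jEB^2_{x_j,h_j,a_j,b_j}(u_j)\,d\boldsymbol x .$$
Let $B(I,\boldsymbol h)=\|f-K_If\|_I$. If $I$ is nonrandom and contains the support of $f$, then
$$R_n(I,\boldsymbol h)=B(I,\boldsymbol h)^2+\frac1n\Big(\int fv_I-\|K_If\|^2\Big).\tag{1}$$
The letters $c$ and $C$ denote positive constants that may change from line to line, and $C_d$ depends only on $d$.

## 3. Main properties of the MEBK smoother

We begin with bounds on the kernel.

**Lemma 3.1.** *Let $d=1$ and $a<u<b$. With an absolute constant $c$:*

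*(i) $\int_IEB_{x,h,a,b}(u)\,dx\le1+h$;*

*(ii) $EB_{x,h,a,b}(u)\le\min\{(1+1/h)/\ell,\ 2/\sqrt{hw_I(u)}\}$;*

*(iii) $c\sqrt{hw_I(u)}/\{h\rho_I(u)\}\le v_I(u)\le3/\sqrt{hw_I(u)}$.*

By (i) and Jensen's inequality, $\|K_Ig\|^2\le\prod_j(1+h_j)\,\|g\|_I^2$ in every dimension. We use this bound without comment.

For $g\in\mathscr C^2(I)$, define
$$[g]_{I,\boldsymbol h}=\sum_{j=1}^dh_j\big(\ell_j\|\partial_jg\|_I+\|\rho_{I_j}\partial_j^2g\|_I\big).$$

**Theorem 3.2.** *For every box $I$, every $\boldsymbol h$ and every $f\in L^2(I)$:*

*(i) $B(I,\boldsymbol h)\le C_d\big(\|f-g\|_I+[g]_{I,\boldsymbol h}\big)$ for all $g\in\mathscr C^2(I)$;*

*(ii) $[K_If]_{I,\boldsymbol h}\le C_d\,B(I,\boldsymbol h)$;*

*(iii) $B(J,\boldsymbol h)\le C_d\,B(I,\boldsymbol h)$ for every box $J\subseteq I$.*

Part (ii) is the strong converse inequality. It says that a small bias at a single bandwidth forces the mean of the estimator to be smooth. In Part (iii), $f$ need not vanish outside $J$.

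## 4. The sample box as a support selector

The estimator is equivariant under translation and rescaling of each coordinate, so we may normalize the support. We use two assumptions.

**(a1)** The smallest box containing the support of $f$ is $\mathbb T=[0,1]^d$, and $f\in L^p$ for some $p\in(2,\infty)$.

**(a2)** For each $j$, $h_j=h_j(n)\to0$.

The support itself need not be a box, and $f$ may be unbounded or nowhere continuous.

**Theorem 4.1.** *Under (a1), there is a constant $C$, depending only on $d$, $p$ and $\|f\|_p$, such that for all $n\ge2d+9$:*

*(i) $R_n(\widehat{\mathbb T},\boldsymbol h)\le C\{R_n(\mathbb T,\boldsymbol h)+1/n\}$ for every $\boldsymbol h$;*

*(ii) with the infimum taken over all nonrandom boxes $I\supseteq\mathbb T$,*
$$\inf_{\boldsymbol h}R_n(\widehat{\mathbb T},\boldsymbol h)\le C\Big\{\inf_{I\supseteq\mathbb T}\ \inf_{\boldsymbol h}R_n(I,\boldsymbol h)+\frac1n\Big\}.$$

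The competing box may depend on $n$ and $f$, and may be arbitrarily large. This gives a theoretical counterpart to the numerical comparisons of Somé et al. (2025).

**Corollary 4.2.** *Let $R_n^{\circ}$ be the risk of any product kernel estimator, with nonrandom bandwidths, each of whose factors is a Gaussian kernel or a standard gamma kernel with origin in $(-\infty,0]$. In the setting of Theorem 4.1,*
$$\inf_{\boldsymbol h}R_n(\widehat{\mathbb T},\boldsymbol h)\le C(R_n^\circ+1/n).$$

Against the true box, the limiting constant does not depend on $f$.

**Theorem 4.3.** *Under (a1) and (a2),*
$$\limsup_{n\to\infty}\frac{R_n(\widehat{\mathbb T},\boldsymbol h)}{R_n(\mathbb T,\boldsymbol h)}\le C_d .$$
*The bound $C_d$ can be replaced by $1$ if either $f\in\mathscr C^2(\mathbb T)$ or*
$$n\min\{\mathbb P(X_{1j}\le\varepsilon h_j),\ \mathbb P(X_{1j}\ge1-\varepsilon h_j)\}\to\infty\quad\text{for all }j\text{ and all }\varepsilon>0.\tag{2}$$

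Condition (2) involves no smoothness. It holds, for instance, when $nh_j\to\infty$ and the marginal densities are bounded away from zero near their endpoints.

**Remark 4.4.** Let $\widehat f=\widehat f_{\widehat{\mathbb T},\boldsymbol h}$ and $C_n=\int\widehat f$. Since $|C_n-1|\le\|\widehat f-f\|$, the normalized estimator satisfies
$$\|\widehat f/C_n-f\|\le2(1+\|f\|)\,\|\widehat f-f\|$$
whenever $\|\widehat f-f\|\le1/2$. The convergence rates obtained above therefore hold in probability after normalization.

## 5. Illustrative behaviours at the edges

The first example shows that square integrability is not enough.

**Proposition 5.1.** *Let $d=1$. There is a density $f\in L^2$, with smallest supporting interval $\mathbb T=[0,1]$, such that*
$$\limsup_{n\to\infty}\frac{\inf_hR_n(\widehat{\mathbb T},h)}{\inf_hR_n(\mathbb T,h)+1/n}=\infty .$$

The second shows that Theorem 4.1(i) cannot be reversed: estimating the support can be much better than using the true one.

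**Proposition 5.2.** *Let $d=1$ and $\omega_n\to\infty$. There is a continuous density on $[0,1]$ satisfying (a1) such that, for infinitely many $n$,*
$$\inf_hR_n(\widehat{\mathbb T},h)<\omega_nn^{-4/5}\qquad\text{and}\qquad\inf_hR_n(\mathbb T,h)>\omega_n^{-1}n^{-1/2}.$$

Finally, Remark 4.3 of Somé et al. (2025) moves each face of the sample box outwards by the adaptive bandwidth of the corresponding extreme observation. We examine this rule for a common bandwidth vector. Let $\widehat{\mathbb T}^+$ be obtained by extending the $j$th side of $\widehat{\mathbb T}$ by $\theta_jh_j$ at both ends. The fixed constants $\theta_j>0$ account for the rescaling to $[0,1]^d$.

**Proposition 5.3.** *Assume (a1) and (a2), and let $f$ be continuous on $\mathbb T$ and positive at some vertex. For all large $n$,*
$$R_n(\widehat{\mathbb T}^+,\boldsymbol h)\ge c\Big(\sum_jh_j+\frac1{n\sqrt H}\Big)\ge c\,n^{-2/(d+2)} .$$

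For $f\in\mathscr C^2(\mathbb T)$, the plain sample box attains the faster rate $n^{-4/(d+4)}$, by Lemma 3.1 and Theorems 3.2(i) and 4.1(i). In Scenario A of Somé et al. (2025), with $h\asymp n^{-2/5}$, widening raises the risk from $O(n^{-4/5})$ to at least $cn^{-2/5}$.

## 6. Concluding remarks

For the rate of the mean integrated squared error, there is no need to search among enclosing boxes. The sample extremes, used without a margin, do as well as any of them.

The results do not cover Bayesian adaptive bandwidths or densities with unbounded support. We also do not know whether $C_d$ in Theorem 4.3 can be replaced by $1$ under (a1) and (a2) alone.

## 7. Appendix: Proofs

On $[0,1]$ we write $N=1/h\ge2$, $k_x=EB_{x,h,0,1}$ and $K=K_{[0,1]}$. Let $Z_x$ have density $k_x$, with shape parameters $\alpha=Nx+1$ and $\beta=N(1-x)+1$. The beta moments give
$$|\mathbb EZ_x-x|\le h,\qquad \mathrm{Var}\,Z_x\le h\rho(x),\qquad \mathbb E(Z_x-x)^2\le2h\rho(x).\tag{3}$$

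### Proof of Lemma 3.1

By scaling, take $I=[0,1]$. We use the continuous binomial law (see Ilienko, 2013). For $\nu>0$ and $0<u<1$, the map
$$s\mapsto\mathbb P\{\mathrm{Beta}(s,\nu+1-s)\le u\}$$
decreases continuously from $1$ to $0$ on $(0,\nu+1)$. It is therefore the survival function of a random variable $\xi_{\nu,u}$. Differentiation in $u$ shows that, for $0<s<\nu$,
$$b_\nu(s,u):=\frac{\Gamma(\nu+1)\,u^s(1-u)^{\nu-s}}{\Gamma(s+1)\Gamma(\nu-s+1)}=\mathbb P(s<\xi_{\nu,u}\le s+1).\tag{4}$$
Hence $b_\nu\le1$ and $\int_0^\nu b_\nu(s,u)\,ds\le1$. Since $k_x(u)=(N+1)b_N(Nx,u)$, this proves (i) and the first bound in (ii).

A log-concave density with maximum $M$ and variance $V$ satisfies $1/12\le M^2V\le1$ (see Bobkov and Chistyakov, 2015). Now $\sqrt w\,k_x$ equals $\mathbb E\sqrt{w(Z_x)}$ times the $\mathrm{Beta}(\alpha+\frac12,\beta+\frac12)$ density. Therefore
$$w\,k_x^2\le\frac{\alpha\beta}{(N+2)(N+3)}\cdot\frac{(N+3)^2(N+4)}{\alpha\beta}\le4N .$$
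This completes (ii) and, together with (i), gives the upper bound in (iii).

For the lower bound, $k_x(x)=\max k_x\ge\{12h\rho(x)\}^{-1/2}$. Bounding the Bernoulli Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$k_x(u)\ge k_x(x)\exp\{-N(x-u)^2/w(u)\}.$$
The points $x\in[0,1]$ with $|x-u|\le\sqrt{hw(u)}$ satisfy $\rho(x)\le2\rho(u)$ and fill an interval of length at least $\sqrt{hw(u)}$. Integrating $k_x(u)^2$ over this interval proves (iii). ∎

### Proof of Theorem 3.2

Parts (i) and (ii) are scale invariant, so we prove them on the unit cube.

*Step 1: Part (i).* This is a standard argument (see Ditzian and Totik, 1987). For $t$ between $x$ and $u$, concavity of $\rho$ gives $|u-t|/\rho(t)\le|u-x|/\rho(x)$. Let $\mathcal M$ be the uncentred Hardy–Littlewood maximal operator. Taylor's formula and (3) yield
$$|Kg-g|\le h|g'|+2h\,\mathcal M(\rho g'').$$
Since $\mathcal M$ is bounded on $L^2$, telescoping over the coordinates gives $\|K_Ig-g\|\le C_d[g]_{I,\boldsymbol h}$. Part (i) follows by writing $f=(f-g)+g$.

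*Step 2: derivative bounds.* For $g\in L^2[0,1]$, the function $Kg$ is smooth on the closed interval. Let $D_x=\partial_x\log k_x$. The variable $D_x(Z_x)$ is $N$ times the centred logit of $Z_x$. With $\psi_m$ denoting the polygamma functions, its variance is
$$\iota(x)=N^2\{\psi_1(\alpha)+\psi_1(\beta)\}\le\frac4{h\rho(x)},$$
because $\psi_1(z)\le2/z$ for $z\ge1$.

Moreover, $\partial_x^2k_x=(D_x^2-\iota)k_x$. Since $\psi_3\le6\psi_1^2$, the fourth cumulant of $D_x(Z_x)$ is at most $6\iota^2$, so that $\mathbb E\{D_x^2(Z_x)-\iota\}^2\le8\iota^2$. The Cauchy–Schwarz inequality gives
$$h\rho\,|(Kg)'|^2\le4\{K|g|^2-|Kg|^2\},\qquad h^2\rho^2|(Kg)''|^2\le128\,K|g|^2 .\tag{5}$$
These bounds also hold when $g$ takes values in a Hilbert space.

*Step 3: a formula for the derivative.* Let $W\sim\mathrm{Beta}(1,N+2)$ and let $U$ be uniform on $[0,1]$, with $W$, $U$ and $Z_x$ independent. Put
$$Y_x=(1-W)Z_x+WU,\qquad Q\phi(x)=\mathbb E\phi(Y_x),\qquad\lambda=\frac N{N+2}.$$
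We claim that
$$(Kg)'=\lambda\,Qg'\qquad\text{for }g\in\mathscr C^1[0,1].\tag{6}$$

We represent beta variables by gamma variables, as is usual for these operators (Adell, Badía and de la Cal, 1993). Take independent gamma variables $G_\alpha,G_\beta,G_1$ with the indicated shapes, independent of $U$. Then $Y_x$ has the law of
$$\frac{G_\alpha+UG_1}{G_\alpha+G_\beta+G_1},$$
and this ratio is independent of its denominator. Comparing coefficients in
$$\partial_\alpha(1-z)^{-\alpha}=z\,\mathbb Ee^{z(G_\alpha+UG_1)}$$
gives $\partial_\alpha(\alpha)_m=m\,\mathbb E(G_\alpha+UG_1)^{m-1}$, where $(\alpha)_m$ is the rising factorial. As $\mathbb EZ_x^m=(\alpha)_m/(N+2)_m$, this proves (6) for monomials. Polynomial approximation and (5) give the general case.

*Step 4: a weighted contraction.* We show that, for continuous $\phi\ge0$,
$$\lambda^2\int_0^1\rho\,Q\phi\le\int_0^1\Big(\rho-\frac h{24}\Big)\phi .\tag{7}$$
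For $0<y<1$, put $\nu=N+1$, $\xi=\xi_{\nu,y}$ and $\zeta_y=(\xi-1)/N$. Then $\mathbb P(Z_x>y)=\mathbb P(\zeta_y\le x)$ for $x\in[0,1]$. Applying (6) to a primitive of $\phi$, we obtain for every continuous weight $\omega$
$$\lambda\int_0^1\omega\,Q\phi=\int_0^1\phi(y)\,\mathbb E[\omega(\zeta_y);\,0\le\zeta_y\le1]\,dy .\tag{8}$$

Define $\Psi(t)=\int_{t-1}^ts(\nu-s)\mathbf 1_{[1,N]}(s)\,ds\ge0$. By (4),
$$\mathbb E\Psi(\xi)=\int_1^Ns(\nu-s)b_\nu(s,y)\,ds=N(N+1)w(y)\int_0^{N-1}b_{N-1}(s,y)\,ds\le N(N+1)w(y).$$
For $2\le t\le N$, direct integration gives
$$\Psi(t)=(t-1)(\nu-t)+N/2+1/6.$$
For $t\in[1,2]\cup[N,N+1]$ we have $\Psi(t)\ge(t-1)(\nu-t)$, because $s(\nu-s)\ge N$ on $[1,N]$. Since $N^2w(\zeta_y)=(\xi-1)(\nu-\xi)$, it follows that
$$\begin{aligned}\mathbb E[\rho(\zeta_y);\,0\le\zeta_y\le1]&\le(1+h)w(y)-\frac h2\,\mathbb P(2\le\xi\le N)+h\,\mathbb P(1\le\xi\le N+1)\\&\le(1+h)\rho(y)-\frac h2(1-\vartheta),\end{aligned}$$
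where, by (4),
$$\vartheta=\mathbb P\big(\xi\in[1,2]\cup[N,N+1]\big)=\nu y(1-y)^N+\nu y^N(1-y).$$
By symmetry we may take $y\le1/2$. As $\nu\ge3$,
$$\vartheta\le(1-1/\nu)^{\nu-1}+\nu2^{-\nu}\le\frac49+\frac38<\frac56 .$$
Now (7) follows from (8), using $\lambda(1+h)\le1$ and $\lambda\ge1/2$.

Put $\mathcal E(g)=\int\rho\,|g'|^2$. Jensen's inequality, (6), (7) and (8) with $\omega=1$ give
$$\mathcal E(Kg)\le\mathcal E(g)-\frac h{24}\|g'\|^2,\qquad\|(Kg)'\|\le\|g'\| .\tag{9}$$

*Step 5: an equivalent norm.* We construct a Hilbert norm on $L^2[0,1]$, equivalent to $\|\cdot\|$ uniformly in $h$, for which $K$ is a contraction.

Let $g_i=K^ig$ and $m=\lceil N\rceil$. For $i\le2m$ we have $\|g_i\|\le C\|g\|$. Integrating the first bound in (5) gives
$$\frac h4\,\mathcal E(g_{i+1})\le(1+h)\|g_i\|^2-\|g_{i+1}\|^2 .$$
Sum this over $0\le i<m$. Since $\mathcal E(g_i)$ is nonincreasing for $i\ge1$, we get $\mathcal E(g_m)\le C\|g\|^2$. By (9), it follows that $h\sum_{i\ge m}\|g_i'\|^2\le C\|g\|^2$.

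The ranges of $g_1,g_2,\dots$ are nested compact intervals of lengths at most $\|g_i'\|$. They shrink to a point $\pi(g)$, which is linear in $g$ and satisfies $\pi(Kg)=\pi(g)$. Thus
$$h\sum_{i\ge m}\|g_i-\pi(g)\|^2\le C\|g\|^2 .$$
The terms with $m\le i<2m$ show that $|\pi(g)|\le C\|g\|$. Consequently
$$\|g\|_*^2:=\pi(g)^2+\|g-\pi(g)\|^2+h\sum_{i\ge0}\|g_i-\pi(g)\|^2$$
lies between $\|g\|^2/2$ and $C\|g\|^2$. Finally,
$$\|Kg\|_*^2-\|g\|_*^2=\|K(g-\pi(g))\|^2-(1+h)\|g-\pi(g)\|^2\le0 .$$

*Step 6: Part (ii).* Fix a coordinate $j$ and write $h=h_j$. Regard $f$ as a function of $x_j$ with values in the $L^2$ space of the other coordinates. Give that space the Hilbert tensor product of the norms from Step 5, denoted by $|\cdot|$. This changes all norms by factors depending only on $d$. We then have $K_I=K\otimes S$, where $S$ is a contraction. For $d=1$, take $S=1$.

Put $g=K_If$, $r=f-g$, $\tilde g=K_Ig$ and $e=g-\tilde g=K_Ir$. By (5) and $\rho\ge h$,
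$$\|e\|+h\|e'\|+h\|\rho e''\|\le C\|r\| .\tag{10}$$
By (6), $\tilde g'(x)=\lambda\,\mathbb E\,Sg'(Y_x)$. Hence
$$2\langle g'(x),e'(x)\rangle=\mathbb E|g'(x)-\lambda Sg'(Y_x)|^2+|g'(x)|^2-\lambda^2\,\mathbb E|Sg'(Y_x)|^2 .\tag{11}$$
Also $\tilde g'=K\varphi$, where $\varphi(z)=\lambda\,\mathbb E\,Sg'((1-W)z+WU)$. The first term on the right of (11) is at least the variance of $\varphi(Z_x)$. By (5), this variance is at least $h\rho(x)|\tilde g''(x)|^2/4$.

Multiply (11) by $\rho$, integrate, and apply (7) to $\phi=|g'|^2$. This gives
$$\frac h4\|\rho\tilde g''\|^2+\frac h{24}\|g'\|^2\le2\int\rho\,\langle g',e'\rangle=-2\int\langle(wg')',e\rangle+2h\int\langle g',e'\rangle .$$
There are no boundary terms, because $w(0)=w(1)=0$.

Let $A=h(\|g'\|+\|\rho g''\|)$, which is finite. By (10), the right side above is at most $C\|r\|A/h$, and $h\|\rho g''\|\le h\|\rho\tilde g''\|+C\|r\|$. Therefore $A^2\le C\|r\|A+C\|r\|^2$, so that $A\le C\|r\|$. Summing over $j$ proves (ii).

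*Step 7: Part (iii).* The sides of $J$ are no longer than those of $I$, and $\rho_{J_j}\le\rho_{I_j}$ on $J_j$. Hence $[g]_{J,\boldsymbol h}\le[g]_{I,\boldsymbol h}$. Apply (i) on $J$ with $g=K_If$, and then (ii) on $I$. ∎

### Proof of Theorem 4.1

(i) Write $J=\widehat{\mathbb T}$ and $\mu=\int_Jf$. Let $\mathcal G$ be generated by the indices and values of the observations on $\partial J$. Almost surely there are at most $2d$ of these, and their contributions to the estimator vanish in the interior of $J$. Given $\mathcal G$, the remaining $m$ observations are iid with density $f\mathbf 1_J/\mu$. With $\kappa=m/(n\mu)$, we obtain
$$\mathbb E\big[\|\widehat f_{J,\boldsymbol h}-f\|^2\mid\mathcal G\big]=\|\kappa K_Jf-f\|_J^2+\int_{\mathbb T\setminus J}f^2+\frac\kappa n\Big(\int_Jfv_J-\frac{\|K_Jf\|^2}\mu\Big).\tag{12}$$

The variable $1-\mu$ is at most a sum of $2d$ variables with law $\mathrm{Beta}(1,n)$. Also $\mathbb P(\mu\le t)\le n^{2d}t^{n-2d}$, since some $2d$ observations span $J$ and all the others fall in it. Finally, $|\kappa-1|\le(2d/n+1-\mu)/\mu$. For $n\ge2d+9$ and any density, it follows that
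$$\mathbb E\mu^{-8}\le C_d,\qquad\mathbb E(\kappa-1)^2\le C_dn^{-2}.\tag{13}$$

Let $g=K_{\mathbb T}f$. Hölder's inequality and Lemma 3.1(ii) give $\|g\|_\infty\le CH^{-1/p}$. Since $f^2\le(f-g)^2+2fg$,
$$\int_{\mathbb T\setminus J}f^2\le\|f-g\|^2_{\mathbb T\setminus J}+C(1-\mu)H^{-1/p}.$$

Next, let $f_J$ be $f$ composed with the coordinatewise increasing affine map from $\mathbb T$ onto $J$. Then $\int_Jfv_J=\int f_Jv_{\mathbb T}$. The conjugate exponent $p'$ is less than $2$, so Lemma 3.1(iii) gives $\|v_{\mathbb T}\|_{p'}\le CH^{-1/2}$. Thus
$$\mathbb E\Big[\kappa\int_Jfv_J\Big]\le\int fv_{\mathbb T}+C\varepsilon_nH^{-1/2},\qquad\varepsilon_n:=\mathbb E\|\kappa f_J-f\|_p .$$
From $\mu\le\|f\|_p|J|^{1/p'}\le\|f\|_p|J|^{1/p}$ we get $\kappa\|f_J\|_p\le\|f\|_p^2/\mu^2$. By (13), $\varepsilon_n\le C$. Moreover $\varepsilon_n\to0$, by uniform integrability, the almost sure convergence $J\to\mathbb T$, and the continuity of affine changes of variable in $L^p$.

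Inserting these bounds in (12) gives, for $0<\eta\le1$,
$$\begin{aligned}R_n(\widehat{\mathbb T},\boldsymbol h)\le{}&(1+\eta)\,\mathbb E\big[B(J,\boldsymbol h)^2+\|f-g\|^2_{\mathbb T\setminus J}\big]+\frac1n\int fv_{\mathbb T}\\&+\frac{C(\varepsilon_n+H^{1/2-1/p})}{n\sqrt H}+\frac C{\eta n^2}.\end{aligned}\tag{14}$$
By Theorem 3.2(iii), the expectation is at most $C_dB(\mathbb T,\boldsymbol h)^2$.

The points within distance $t$ of $\partial\mathbb T$ carry mass at most $\|f\|\sqrt{2dt}$, so $\int f\prod_j\sqrt{w(u_j)}\,d\boldsymbol u\ge c$. Lemma 3.1(iii) then yields
$$cH^{-1/2}\le\int fv_{\mathbb T}\le CH^{-1/2}.\tag{15}$$
Part (i) follows from (1), (14) and (15).

(ii) Fix $I\supseteq\mathbb T$ and $\boldsymbol h$. By Part (i), it suffices to find $\boldsymbol h'$ such that
$$R_n(\mathbb T,\boldsymbol h')\le C\{R_n(I,\boldsymbol h)+1/n\}.$$
Put $\sigma_j=h_jw_{I_j}(1/2)$. Dropping the index $j$, we have for $x\in[0,1]$
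$$\sigma w(x)\le hw_I(x)\le2\sigma,\qquad h\ell\le4\sigma,\qquad\sigma\le hw_I(x)+h\ell .\tag{16}$$
These inequalities follow from $a\le0$, $b\ge1$, the concavity of $w_I$, and $|w_I'|\le\ell$.

By Lemma 3.1(ii) and (16), the $j$th kernel gives mass at most $2\pi/\sqrt{\sigma_j}$ to $[0,1]$. The Cauchy–Schwarz inequality then gives
$$\|K_If\|^2\le2\pi(3/2)^d\sigma_j^{-1/2}\|f\|^2.$$
So there is $\sigma_0=\sigma_0(d)\ge1$ such that $R_n(I,\boldsymbol h)\ge\|f\|^2/4\ge1/4$ whenever some $\sigma_j>\sigma_0$. In that case $\boldsymbol h'=(1/2,\dots,1/2)$ works.

Otherwise, take $h_j'=\sigma_j/(2\sigma_0)$ and $g=K_If$. We claim that
$$[g]_{\mathbb T,\boldsymbol h'}\le C_d\big(\|f-g\|_I+[g]_{I,\boldsymbol h}\big).\tag{17}$$
In each coordinate, (16) gives $h'(w+h')\le2h\rho_I$ on $[0,1]$, which handles the second derivative. If $a\ge-1$ or $b\le2$, then $w_I(1/2)\le3\ell/2$. Hence $h'\le h\ell$, which handles the first derivative.

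In the remaining case, $hw_I\ge2\sigma/9$ on $[-1/2,1]$. On each line in direction $j$ we use the Poincaré-type inequality
$$\|g'\|_{[-1/2,1]}\le C\big(\|g\|_{[-1/2,0]}+\|g''\|_{[-1/2,1]}\big).$$
Since $f=0$ for $x_j<0$, this proves (17).

Theorem 3.2 and (17) give $B(\mathbb T,\boldsymbol h')\le C_dB(I,\boldsymbol h)$. Lemma 3.1(iii) and (16) give $v_I(\boldsymbol u)\ge c\prod_j\sqrt{w(u_j)/h_j'}$ on $\mathbb T$, so that $\int fv_I\ge c\prod_j(h_j')^{-1/2}$. We conclude by (1), and by (15) applied to $\boldsymbol h'$. ∎

### Proof of Corollary 4.2

For a Gaussian factor with standard deviation $s$, take $I_j=[-L,L]$ and $h_j=s^2/L^2$. For a gamma factor with origin $a$, shape $1+(x-a)/s$ and scale $s$, take $I_j=[a,a+L]$ and $h_j=s/L$.

Fix $u\in(0,1)$ and let $L\to\infty$. By Stirling's formula, the function $x\mapsto EB_{x,h_j,a_j,b_j}(u)$ converges pointwise to the desired factor. These functions are log-concave, with an integrable limit that is positive on an interval. They therefore have a common exponential envelope for large $L$, and converge in $L^2(dx)$.

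By Lemma 3.1(iii) and (16), their squared norms are at most $C/\sqrt{w(u)}$. The product of these bounds is integrable against $f$. Dominated convergence gives $R_n(I,\boldsymbol h)\to R_n^\circ$, and Theorem 4.1(ii) applies. ∎

### Proof of Theorem 4.3

Since $H\to0$, (1) and (15) give
$$R_n(\mathbb T,\boldsymbol h)=B(\mathbb T,\boldsymbol h)^2+\frac{1+o(1)}n\int fv_{\mathbb T}.$$
For fixed $\eta$, the last two terms of (14) are $o(R_n(\mathbb T,\boldsymbol h))$. Theorem 3.2(iii) now proves the first assertion.

For the second, let $\Delta=\|K_Jf-K_{\mathbb T}f\|_J$, where $J=\widehat{\mathbb T}$. The bracket in (14) is at most $\{B(\mathbb T,\boldsymbol h)+\Delta\}^2$, and $\Delta\le C_dB(\mathbb T,\boldsymbol h)$. By bounded convergence, and because $\eta$ is arbitrary, it suffices to show that $\Delta\le o_{\mathbb P}(1)B(\mathbb T,\boldsymbol h)$.

Telescoping gives $\Delta\le C_d\sum_j\Delta_j$. Here $\Delta_j$ is the $L^2$ norm, over $\{\boldsymbol x\in\mathbb T:x_j\in J_j\}$, of $(K_{J_j}-K)f$, with both operators acting only in coordinate $j$. Write $J_j=[a,a+\ell]$, $\delta=1-\ell$ and $h=h_j$.

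*Suppose that (2) holds.* Then $\delta/h\to0$ in probability. Put $x'=(x-a)/\ell$, so that $|x'-x|\le\delta$. The kernel on $J_j$ is the density of $a+\ell Z_{x'}$.

Step 2 gives $\iota\le4/h^2$, whence $\|k_x-k_{x'}\|_1\le2\delta/h$. The density $k_{x'}$ is unimodal and bounded by $N+1$, and the map $z\mapsto a+\ell z$ moves points of $[0,1]$ by at most $\delta$. So the densities of $Z_{x'}$ and $a+\ell Z_{x'}$ differ in $L^1$ by at most
$$\delta(N+1)+\delta+2\delta\int_0^1|\partial_uk_{x'}(u)|\,du\le C\delta/h .$$
By Cauchy–Schwarz and Lemma 3.1(i), for $r\in L^2[0,1]$,
$$\|(K_{J_j}-K)r\|_{J_j}\le C\sqrt{\delta/h}\,\|r\|.$$
For smooth $g$, we have instead
$$|K_{J_j}g(x)-Kg(x)|\le\delta\,K(\mathcal Mg')(x')+\delta\,\mathcal M\{(Kg)'\}(x).$$
By (9), the right side has norm at most $C\delta\|g'\|$. Apply these two bounds along lines, with $g=K_{\mathbb T}f$ and $r=f-g$. Theorem 3.2(ii) gives
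$$\Delta_j\le C_d\big(\sqrt{\delta/h}+\delta/h\big)B(\mathbb T,\boldsymbol h),$$
as required.

*Suppose that $f\in\mathscr C^2(\mathbb T)$.* Taylor's formula and $\mathbb E(Z_x-x)^4=O(h^2)$ give, uniformly in $\boldsymbol x$ and $J_j$,
$$K_{J_j}f-f=h\big(w_{J_j}'\partial_jf+\tfrac12w_{J_j}\partial_j^2f\big)+o(h).$$
As $\delta\to0$ almost surely, $\Delta_j=o_{\mathbb P}(h)$. If $f$ does not depend on $x_j$, then $\Delta_j=0$. Otherwise, with $g=K_{\mathbb T}f$, Poincaré's inequality and Theorem 3.2(ii) give
$$0<\Big\|f-\int_0^1f\,dx_j\Big\|\le\|f-g\|+\|\partial_jg\|\le C_dB(\mathbb T,\boldsymbol h)/h .$$
Thus $h=O(B(\mathbb T,\boldsymbol h))$, which completes the proof. ∎

### Proofs of Propositions 5.1 and 5.2

*A lower bound for the bias.* Let $\psi$ be smooth and compactly supported in the interior of an interval $J$. Write $f=(f-K_Jf)+K_Jf$ and integrate by parts twice in the second term. Theorem 3.2(ii) yields
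$$\Big|\int f\psi''\Big|\le C\,B(J,h)\big(\|\psi''\|+h^{-1}\|\psi/w_J\|\big).\tag{18}$$

*Stability.* For a nonzero $\phi\ge0$ in $L^2[0,1]$, let $r_n(\phi)=\inf_hR_n([0,1],h)$ and $\widehat r_n(\phi)=\inf_hR_n(\widehat{\mathbb T},h)$, both computed for the density $f=\phi/\int\phi$. For fixed $n\ge11$, we claim that both quantities are continuous under the addition to $\phi$ of nonnegative functions whose $L^2$ norms tend to zero.

Indeed, the perturbed densities $\tilde f$ satisfy $\|\tilde f-f\|\to0$ and $\tilde f\ge(1-\eta)f$ with $\eta\to0$. An estimator with risk $R$ under $f$ thus has risk at least
$$(1-\eta)^n\big(\sqrt R-\|\tilde f-f\|\big)_+^2$$
under $\tilde f$. This gives lower semicontinuity.

For upper semicontinuity, fix $h$. The laws of the samples converge in total variation. The loss is bounded on the fixed box. On the sample box it is uniformly integrable by (13), since Lemma 3.1(ii) gives
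$$\|\widehat f_{J,h}\|^2\le(N+1)^2/|J|\le(N+1)^2\|\tilde f\|^2/\mu^2.$$
This proves the claim.

*The common construction.* Start from a density $\phi_0\in\mathscr C^\infty[0,1]$ that vanishes on $[0,1/8]$ and is positive on $(1/8,1]$. We build smooth functions $\phi_0\le\phi_1\le\cdots$, each vanishing near $0$, with $\|\phi_i-\phi_{i-1}\|\le\epsilon_i\le2^{-i}$.

Stage $i$ produces strict inequalities for the risks at some $n_i\ge i+11$. By stability, the later $\epsilon$'s can be chosen so small that these inequalities also hold for $\lim_i\phi_i$. The required density is this limit, normalized. At stage $i$, choose $0<A<2^{-i-4}$ such that $\phi_{i-1}=0$ on $[0,2A]$. Both constructions put mass just to the right of $A$, so the smallest supporting interval of the limit is $[0,1]$.

*Stage $i$ for Proposition 5.1.* The function $(u-A)^{-1/2}$ is not in $L^2(A,2A)$. Hence there is a smooth $e\ge0$, positive exactly on $(A,2A)$ and of arbitrarily small norm, with
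$$\int e(u)(u-A)^{-1/2}\,du\ge i.$$
Next choose a smooth $q\ge0$, supported in $(1/4,3/4)$ and of arbitrarily small norm, with $\Lambda:=\|q''\|\ge2\|(\phi_{i-1}+e)''\|$. Make $e$ and $q$ so small that $\|e+q\|\le\epsilon_i$ and $\int(e+q)w^{-1/2}\le2^{-i}$. Set $\phi_i=\phi_{i-1}+e+q$ and $f=\phi_i/\int\phi_i$. Below, $c$ and $C$ do not depend on $i$.

We have $1\le\int\phi_i\le2$, $\|f'\|\le\|f''\|\le2\Lambda$ and $\int fw^{-1/2}\le C$. By Theorem 3.2(i) and Lemma 3.1(iii), for large $n$,
$$r_n(\phi_i)+\frac1n\le C\inf_h\Big(\Lambda^2h^2+\frac1{n\sqrt h}\Big)\le C\Lambda^{2/5}n^{-4/5}.$$

In the other direction, $\int f''q''\ge\Lambda^2/4$. For $J\supseteq[1/8,7/8]$, (18) with $\psi=q''$ therefore gives
$$B(J,h)\ge c\min\{\Lambda h,\ \Lambda^2/\|q''''\|\}.$$
By Lemma 3.1(iii) and Fatou's lemma, $\int_Jfv_J\ge ci/\sqrt h$ when $h$ is small enough and $J$ is close enough to $[A,1]$.

With probability tending to one, the sample box is that close to $[A,1]$, $\mu\ge1/2$ and $|\kappa-1|\le n^{-1/2}$. On this event, (12) is at least
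$$\frac12B(J,h)^2+\frac1{2n}\int_Jfv_J-\frac Cn .$$
Bandwidths bounded away from zero thus have risk bounded away from zero. Minimizing over the others gives $\widehat r_n(\phi_i)\ge c\Lambda^{2/5}(i/n)^{4/5}$ for large $n$. We can therefore choose $n_i$ with
$$\widehat r_{n_i}(\phi_i)>c\,i^{4/5}\{r_{n_i}(\phi_i)+1/n_i\}.$$

*Stage $i$ for Proposition 5.2.* Let $\phi=\phi_{i-1}+\epsilon_i\mathbf 1_{[A,1]}$. Here the constants may depend on $i$. Since $\phi$ is smooth on $[A,1]$, Theorems 3.2(i) and 4.1(i), applied on that interval, give $\widehat r_n(\phi)=O(n^{-4/5})$.

On $[0,1]$, however, $\phi$ has an interior jump. Use (18) with $\psi(x)=\psi_0((x-A)/\tau)$, where $\tau=A\sqrt h/2$, $\psi_0\in\mathscr C_c^\infty(-1,1)$ and $\psi_0'(0)=1$. The left side equals the jump of the density divided by $\tau$, while the bracket on the right is $O(\tau^{-3/2})$. Thus $B([0,1],h)^2\ge c\sqrt h$. By (1) and Lemma 3.1(iii), for large $n$,
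$$r_n(\phi)\ge c\inf_h\Big(\sqrt h+\frac1{n\sqrt h}\Big)-\frac Cn\ge c\,n^{-1/2}.$$

Choose $n_i$ so that both asserted inequalities hold for $\phi$. Then put $\phi_i=\phi_{i-1}+\epsilon_i\chi$, where $\chi$ is smooth, $\mathbf 1_{[A,1]}\le\chi\le1$ and $\chi=0$ on $[0,A-\eta]$. By stability, both inequalities persist when $\eta$ is small. The sequence $(\phi_i)$ converges uniformly, so its limit is continuous. ∎

### Proof of Proposition 5.3

By symmetry, suppose that $f\ge c$ on $[0,3\eta]^d$. Write $J=\widehat{\mathbb T}$ and $J^+=\widehat{\mathbb T}^+$. Given $\mathcal G$, the estimator has mean at least $\kappa K_{J^+}(f\mathbf 1_J)$ and integrated variance
$$\frac\kappa n\Big(\int_Jfv_{J^+}-\frac{\|K_{J^+}(f\mathbf 1_J)\|^2}\mu\Big).$$
By Lemma 3.1(iii), this variance is at least $c/(n\sqrt H)$ with probability tending to one. This also accounts for each term $h_j$ with $nh_j<1$.

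Now let $nh_j\ge1$. With probability bounded away from zero, $\min_iX_{ij}\le\theta_jh_j/2$, $\kappa\ge1/2$, and all faces of $J$ are within $\eta/2$ of those of $\mathbb T$. On this event, consider the points $\boldsymbol x$ with
$$-\theta_jh_j/2\le x_j<0,\qquad\eta\le x_l\le2\eta\quad(l\ne j).$$
They lie in $J^+$, and $f$ vanishes there.

The kernels increase stochastically with their target. Comparing with the target at the left end of $J_j^+$, we see that the $j$th kernel gives to $[\min_iX_{ij},\infty)$ a mass of at least
$$\big(1-\theta_jh_j/|J_j^+|\big)^{1+1/h_j}\ge c .$$
By (3) and Chebyshev's inequality, for large $n$ the product kernel gives mass at least $c$ to $J\cap[0,3\eta]^d$. The conditional bias is therefore at least $c$ on a set of volume $ch_j$. This proves the first inequality.

For the second, put $t=\max_jh_j$. Then $H\le t^d$, and $t+n^{-1}t^{-d/2}\ge n^{-2/(d+2)}$. ∎

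## References

Adell, J.A., Badía, F.G. and de la Cal, J. (1993). Beta-type operators preserve shape properties. *Stochastic Process. Appl.* 48, 1–8.

Bertin, K. and Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. *J. Statist. Plann. Inference* 141, 2287–2297.

Bobkov, S.G. and Chistyakov, G.P. (2015). On concentration functions of random variables. *J. Theoret. Probab.* 28, 976–988.

Bouezmarni, T. and Rombouts, J.V.K. (2010). Nonparametric density estimation for multivariate bounded data. *J. Statist. Plann. Inference* 140, 139–152.

Chen, S.X. (1999). Beta kernel estimators for density functions. *Comput. Statist. Data Anal.* 31, 131–145.

Chen, S.X. (2000). Probability density function estimation using gamma kernels. *Ann. Inst. Statist. Math.* 52, 471–480.

Chen, W., Ditzian, Z. and Ivanov, K. (1993). Strong converse inequality for the Bernstein–Durrmeyer operator. *J. Approx. Theory* 75, 25–43.

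Ditzian, Z. and Ivanov, K.G. (1993). Strong converse inequalities. *J. Anal. Math.* 61, 61–111.

Ditzian, Z. and Totik, V. (1987). *Moduli of Smoothness*. Springer, New York.

Hall, P. and Park, B.U. (2002). New methods for bias correction at endpoints and boundaries. *Ann. Statist.* 30, 1460–1479.

Ilienko, A. (2013). Continuous counterparts of Poisson and binomial distributions and their properties. *Ann. Univ. Sci. Budapest. Sect. Comput.* 39, 137–147.

Libengué Dobélé-Kpoka, F.G.B. and Kokonendji, C.C. (2017). The mode-dispersion approach for constructing continuous associated kernels. *Afrika Statistika* 12, 1417–1446.

Lupaş, A. (1972). *Die Folge der Betaoperatoren*. Dissertation, Universität Stuttgart.

Moriyama, T. (2017). A new method of joint nonparametric estimation of probability density and its support. arXiv:1704.08015.

Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

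Somé, S.M., Kokonendji, C.C. and Libengué Dobélé-Kpoka, F.G.B. (2025). An effective estimation of multivariate density functions using extended-beta kernels with Bayesian adaptive bandwidths. arXiv:2502.05366.

Totik, V. (1994). Approximation by Bernstein polynomials. *Amer. J. Math.* 116, 995–1018.
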